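# Optimal Locally Private Frequency Estimation at the Critical Domain Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Local Differential Privacy (LDP), the Optimized Unary Encoding (OUE) and Optimized Local Hashing (OLH) protocols of Wang, Blocki, Li and Jha estimate the count of a rare value among $n$ users with variance $4ne^\epsilon/(e^\epsilon-1)^2$. These authors asked whether this is best possible for a large domain size $d$. We answer the question when $d$ is proportional to $\sqrt n$, the range in which an average count is comparable to the noise. We determine the leading constant of the worst-case mean squared error over all protocols in which each user reports once, allowing interaction and biased aggregation. The constant is the value of a control problem for a single Brownian motion, and a multi-round extension of unary encoding approaches it. We then prove that there is a positive and finite threshold for $\epsilon$. Below it, OUE with suitable post-processing is asymptotically optimal. Above it, our protocol has a strictly smaller constant than OUE, OLH and Subset Selection, however their reports are decoded.

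## 1 Introduction

In the local model of differential privacy, users randomize their own data before an aggregator sees it. The central task is to estimate how many of $n$ users hold each of $d$ values. Wang, Blocki, Li and Jha [1] computed the variance of a broad class of protocols for this task. By tuning parameters they obtained OUE and OLH, whose variance on a rare value is $nV$, where
$$V=\frac{4e^\epsilon}{(e^\epsilon-1)^2}.$$
They left open whether a better protocol exists for large $d$.

Two sharp answers are known. Subset Selection, whose variance approaches $nV$ as $d$ grows, is asymptotically optimal when $d$ is fixed and $n\to\infty$ [3]. It is also optimal among unbiased non-interactive protocols [4]. Neither result settles the case in which the average count $n/d$ is comparable to the noise, so that the ratio
$$\frac{n/d}{\sqrt{nV}}$$
is a constant $\lambda$. This case is common: in the Kosarak experiment of [1] with $\epsilon=4$, the ratio is about $0.25$.

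Two new effects appear at this scale. Biased aggregation reduces the error by a constant factor. An interactive aggregator can also direct later reports toward the values about which it is least certain. To our knowledge, published bounds determine the optimal error here only up to a constant factor.

We prove the following, for fixed $\epsilon$ and $\lambda$ as $n\to\infty$.

- **The optimal error.** The least worst-case mean squared error per value is $(R(\epsilon,\lambda)+o(1))\,nV$, where $R(\epsilon,\lambda)<1$ is given by formula (4) below (Theorem 1). The lower bound covers all sequentially interactive protocols.
- **A protocol that attains it.** Flagged Unary Encoding gives different groups of values different variances. Running it adaptively comes arbitrarily close to the optimum, in a number of rounds that does not grow with $n$.
- **A threshold for the optimality of OUE.** There is $\epsilon^*(\lambda)\in(0,\infty)$ such that post-processed OUE is optimal for $\epsilon<\epsilon^*(\lambda)$ and strictly suboptimal for $\epsilon>\epsilon^*(\lambda)$ (Theorem 7).

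The formula for $R$ is variational. We do not have closed forms for $R$ or $\epsilon^*$.

**Roadmap.** Section 2 gives the background and Section 3 the framework. Section 4 constructs the protocol, and Section 5 proves the matching lower bound. Section 6 compares protocols. Sections 7 and 8 discuss related work and conclude.

## 2 Background and Existing Protocols

### 2.1 Local Differential Privacy Protocols

A randomizer assigns to each input $v$ a distribution $Q_v$ of reports. It satisfies $\epsilon$-LDP if $Q_v\le e^\epsilon Q_{v'}$ for all $v,v'$. In a *protocol*, each user reports once. The aggregator may use public coins and earlier reports to choose the next user and that user's $\epsilon$-LDP randomizer. It finally outputs arbitrary estimates $\hat f_i$.

**Problem Definition and Notations.** Let $f_i$ be the fraction of users with value $i$. The error of a protocol is
$$\max_{\text{datasets}}\ \frac1d\sum_i \mathrm E\,(n\hat f_i-nf_i)^2,$$
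and $\mathrm{Err}(n,d)$ is its infimum over protocols. Put $K=e^\epsilon$ and $\kappa=(K-1)/(K+1)$, so that $V=\kappa^{-2}-1$. Throughout,
$$n\to\infty,\qquad \sqrt{n/V}\,/\,d\to\lambda\in(0,\infty).$$
We measure frequencies in units of the noise, $\theta_i=f_i\sqrt{n/V}$. The empirical distribution of the $\theta_i$ is the *profile* of the dataset, and its mean tends to $\lambda$. Let $\mathcal P$ be the weakly compact set of distributions on $[0,\infty)$ with mean at most $\lambda$. We ignore the rounding of group sizes.

### 2.2 OUE and OLH

In OUE, a user sends $d$ independent bits. The bit for her own value is 1 with probability $1/2$, and every other bit is 1 with probability $1/(K+1)$.

In local hashing, she draws a function with range $[g]$ from a universal family. She sends the function together with a randomized response to her hashed value. OLH takes $g\approx K+1$.

### 2.3 Tools

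We use three standard facts.

**(F1)** Consider martingales $Y^k$ in $\mathbb R^m$ on $[0,1]$, started at 0, whose jumps are bounded by constants tending to 0. Suppose their predictable covariations $\Gamma^k$ are uniformly bounded and asymptotically equicontinuous in probability. Then $(Y^k,\Gamma^k)$ is tight, and in every limit $Y$ is a continuous martingale with covariation $\Gamma$ [18].

**(F2)** A continuous martingale $y$ with $y_0=0$ and quadratic variation $A$ can be written, on an enlarged space, as $y_t=B_{A_t}$. Here $B$ is a Brownian motion in a filtration $(\mathcal G_a)$ for which every $A_t$ is a stopping time [19].

**(F3)** Give $B$ a random drift $\theta$ with $\mathrm E\theta^2<\infty$, and let $S_a=\mathrm{Var}(\theta\mid\mathcal G_a)$. Then $S$ is a continuous supermartingale. For bounded stopping times $\sigma\le\sigma'$ it satisfies [20]
$$\mathrm ES_\sigma-\mathrm ES_{\sigma'}=\mathrm E\int_\sigma^{\sigma'}S_a^2\,da .$$
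Comparison with the estimate $B_a/a$ gives $\mathrm ES_a^2\le 3/a^2$.

## 3 A Framework for Interactive Protocols

A *design* describes how one report divides its information among values. A *strategy* describes how the information about one value accumulates over time.

### 3.1 Designs

**Definition 1 (Design).** A design has finitely many *classes* $c$ with probabilities $w_c$, finitely many *flags* $b$ with probabilities $\alpha_b$, and positive numbers $z_b,r_{cb}$ such that
$$|r_{cb}-z_b|\le\kappa r_{cb},\qquad \sum_b\alpha_br_{cb}=1,\qquad \sum_cw_cr_{cb}=1 .$$
The *rate* of class $c$ is
$$J_c=\sum_b\alpha_bj_{cb},\qquad j_{cb}=r_{cb}^2-(r_{cb}-z_b)^2/\kappa^2. \tag{1}$$

Section 4 turns a design into a randomizer with variance $nV/J_c$ on class $c$. OUE corresponds to $r=z=1$ and has rate 1.

With $\tau_b=z_b/(1+\kappa)$, the first condition reads $\tau_b\le r_{cb}\le K\tau_b$, and
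$$j_{cb}=V(r_{cb}-\tau_b)(K\tau_b-r_{cb}). \tag{2}$$
It follows that $1/K\le r_{cb}\le K$ and $0\le J_c\le K$.

Suppose a random value has scaled frequency $\theta\ge0$ and requires rate $X\ge 0$. We measure how far the designs are from meeting this requirement by
$$\mathrm{gap}(\theta,X)=\inf_{\text{designs}}\int_0^\infty\Big(\lambda^{-1}\mathrm E[\theta;X>x]-\sum_{c:J_c>x}w_c\Big)_+dx .$$
Directly from the definition,
$$\lambda^{-1}\mathrm E\,\theta(X-K)_+\le\mathrm{gap}(\theta,X)\le\mathrm{gap}(\theta,X')+\lambda^{-1}\mathrm E\,\theta(X-X')_+ . \tag{3}$$
The gap is 1-Lipschitz in the function $x\mapsto\lambda^{-1}\mathrm E[\theta;X>x]$ for the $L^1$ norm. It is therefore continuous under weak convergence when $X$ is uniformly bounded and $\theta$ is uniformly integrable.

**Lemma 1.** *Suppose $\mathrm E\theta\le\lambda$ and $\mathrm{gap}(\theta,X)=0$. Let $\nu$ be the distribution on $[0,\infty)$ with $\nu(x,\infty)=\lambda^{-1}\mathrm E[\theta;X>x]$, and let $x^*$ be the maximum of its support. For every $\gamma>0$ there are a design and a randomized rule that maps each $x\in[0,x^*]$ to a class with $J_c\ge x-\gamma$, such that the class has distribution $w$ when $x\sim\nu$.*

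**Proof.** Take designs whose integrals tend to 0. Under the quantile coupling of $x\sim\nu$ with $J_c$, where $c\sim w$, the integral equals $\mathrm E(x-J_c)_+$. Hence the event $J_c<x-\gamma/2$ has vanishing probability, and eventually some class has rate at least $x^*-\gamma/2$. Use that class on this event and wherever the rule is undefined.

The new class distribution $w'$ satisfies $\|w'-w\|_1\to0$. Put $\bar r_b=\sum_cw'_cr_{cb}$, which tends to 1 uniformly in $b$. Multiply $\alpha_b$ by $\bar r_b$, and divide $r_{cb}$ and $z_b$ by it. The result is a design for $w'$ whose rates have changed by $o(1)$. ∎

### 3.2 Strategies

**Definition 2 (Strategy).** A strategy is the law $\mathbb P_0$ of a continuous martingale $(y_t)_{0\le t\le1}$, with $y_0=0$, whose quadratic variation $A$ is $K$-Lipschitz. For a parameter $\theta$, let
$$\mathbb P_\theta=\ell_\theta\,\mathbb P_0,\qquad \ell_\theta=\exp(\theta y_1-\theta^2A_1/2).$$
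Given $\pi\in\mathcal P$, draw $\theta\sim\pi$ and then $y\sim\mathbb P_\theta$. The *risk* is $\mathrm E\,\mathrm{Var}(\theta\mid y)$. The strategy is *feasible for $\pi$* if
$$\mathrm{gap}\Big(\theta,\frac{A_t-A_s}{t-s}\Big)=0\qquad\text{for all }s<t .$$

By (F2) and Girsanov's theorem, a strategy observes a Brownian motion with drift $\theta$ and controls the speed of its clock. Time $t$ stands for the fraction of users who have reported.

Let $\rho(\pi)$ be the infimum of the risk over strategies feasible for $\pi$. The strategy with $A_t=t$ is always feasible. Its risk $\rho_0(\pi)$ is the Bayes risk of estimating $\theta$ from $\theta+N(0,1)$. Define
$$R(\epsilon,\lambda)=\sup_{\pi\in\mathcal P}\rho(\pi),\qquad R_0(\lambda)=\sup_{\pi\in\mathcal P}\rho_0(\pi). \tag{4}$$

**Theorem 1 (Optimal Error).** *For all $\epsilon,\lambda>0$, we have $\mathrm{Err}(n,d)/(nV)\to R(\epsilon,\lambda)$.*

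Theorems 4 and 5 prove the two inequalities. For the lower bound, call $\pi$ *regular* if it has a smooth density with compact support in $(0,\infty)$ and its mean is less than $\lambda$.

**Lemma 2.** *$R$ is the supremum of $\rho(\pi)$ over regular $\pi$.*

**Proof.** Given $\pi\in\mathcal P$, take regular $\pi_k\to\pi$ whose means converge to the mean of $\pi$. Take strategies $\mathbb P^k_0$ that are feasible for $\pi_k$ and have risk at most $\rho(\pi_k)+1/k$. By (F1), a subsequence converges to a strategy $\mathbb P_0$.

The density $\ell_\theta$ is continuous and has integral 1, both along the sequence and in the limit. So the joint laws of $(\theta,y,A)$ converge, and continuity of the gap shows that $\mathbb P_0$ is feasible for $\pi$.

The risk equals $\mathrm E_0[U/Z]$, where
$$U=\tfrac12\iint(\theta-\theta')^2\ell_\theta\ell_{\theta'}\,d\pi\,d\pi,\qquad Z=\int\ell_\theta\,d\pi .$$
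In a Skorokhod representation, $\liminf U_k\ge U$ and $\liminf Z_k\ge Z$. Since $\mathrm E_0Z_k=\mathrm E_0Z=1$, we get $Z_k\to Z$ in $L^1$. Fatou's lemma along a further subsequence gives $\rho(\pi)\le\sup_k\rho(\pi_k)$. ∎

## 4 Optimizing Interactive Protocols

### 4.1 Flagged Unary Encoding (FUE)

The aggregator announces a design and a class $c(i)$ for each value $i$. Put
$$q_{cb}=\frac{r_{cb}-\tau_b}{(K-1)\tau_b},\qquad p_{cb}=\frac{K\tau_bq_{cb}}{r_{cb}} .$$

**Encoding and Perturbing.** A user with value $v$ sends a flag $b$, drawn with probability $\alpha_br_{c(v)b}$. She also sends $d$ bits that are independent given $b$. Bit $x_i$ equals 1 with probability $p_{c(i)b}$ if $i=v$, and with probability $q_{c(i)b}$ otherwise.

**Theorem 2 (Privacy of FUE).** *FUE satisfies $\epsilon$-LDP for every assignment of classes.*

**Proof.** We have $rp=K\tau q$ and $r(1-p)=\tau(1-q)$. Hence the report $(b,x)$ has probability
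$$K^{x_v}\,\alpha_b\tau_b\prod_iq_{c(i)b}^{x_i}(1-q_{c(i)b})^{1-x_i}.$$
Only the first factor depends on $v$. ∎

**Aggregation.** For a value $i$ in a class $c$ with $J_c>0$, estimate its count by summing over all reports the score
$$V(K-1)\tau_b\,(x_i-q_{cb})/J_c .$$

**Theorem 3 (Accuracy of FUE).** *This estimate is unbiased. With $\bar r_b=\sum_vf_vr_{c(v)b}$, its variance is*
$$nVJ_c^{-2}\sum_b\alpha_b\bar r_bj_{cb}+O(nf_i), \tag{5}$$
*where the constant depends on the design. If each class $c'$ holds a fraction $w_{c'}$ of the users, this is $nV/J_c+O(nf_i)$.*

**Proof.** If the user holds $i$, then $r(p-q)=q(K\tau-r)$ and (2) show that the score has mean 1. If she does not, the score has mean 0 and variance $Vj_{cb}/J_c^2$ given $b$. The expected fraction of reports with flag $b$ is $\alpha_b\bar r_b$, and the scores are bounded. Summing over users gives (5). ∎

**Cost.** A report has $d+O(1)$ bits. In each round the aggregator announces $O(d)$ bits.

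### 4.2 Following a Strategy

A strategy may react instantly to what it observes, whereas a protocol works in rounds. We overcome this by giving every value a small head start, so that the strategy's next decisions are known before each round begins.

**Theorem 4 (Upper Bound).** *$\limsup\mathrm{Err}(n,d)/(nV)\le R$. Every constant larger than $R$ is achieved in a number of rounds independent of $n$.*

**Proof.** Fix $\gamma>0$. The aggregator simulates $2\gamma n$ additional users with a known value and subtracts them at the end. It therefore suffices to use $(1+2\gamma)n$ users to estimate their scaled frequencies $\theta_i=f_i\sqrt{n/V}$ with mean squared error at most $R+O(\gamma)$. Converting back to counts loses a factor $(1+2\gamma)^2$.

We first build a protocol for one $\pi\in\mathcal P$ that uses $(1+\gamma)n$ users.

*Step 1: An ideal experiment.* Take a strategy feasible for $\pi$ with risk less than $\rho(\pi)+\gamma$. If $\pi$ is the point mass at 0, take $y=0$. Let $h=\gamma/2$, choose an integer $T\ge2K/h$, and put $X_l=T(A_{l/T}-A_{(l-1)/T})$.

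For each $l\le T$, Lemma 1 gives a design and a rule that maps $X_l$ to a class $c_l$ of rate at least $X_l-h/4$. The laws $\mathbb P_\theta$ are mutually absolutely continuous, so the rule is almost surely defined under each of them. Put $L_c=(J_c-h/4)_+$.

Write $y_t=B_{A_t}$ as in (F2). Consider the conditional law of $X_l$ given $B$ and $X_1,\dots,X_{l-1}$. By the strong Markov property, it depends on $B$ only up to time $A_{(l-1)/T}+K/T$.

The ideal experiment with parameter $\theta$ draws $B$ with drift $\theta$, draws the $X_l$ from these conditional laws, and draws the classes by the rules. By Girsanov's theorem, $(X_1,\dots,X_T,y_1)$ is distributed as under $\mathbb P_\theta$. Reveal $B$ on $[0,h]$ at the start, and reveal a further length $L_{c_l}/T$ in round $l$. After round $l$, the revealed length is at least
$$h+A_{l/T}-h/2\ \ge\ A_{l/T}+K/T .$$
So $c_{l+1}$ can be drawn from what has already been revealed.

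Let $u=B_h/h$, and let $\Theta$ be a large constant. Output the posterior mean given $(y_1,A_1)$ if $u\le\Theta$ and this mean is within $\Theta$ of $u$. Otherwise output $u$. By dominated convergence, the mean squared error under $\pi$ is less than $\rho(\pi)+\gamma$ for large $\Theta$.

Very frequent values need separate treatment. In each round, add a class $*$ for which $r_{*b}$ is the mean of $r_{cb}$ under the rule at $x=0$. The two conditions on a single class in Definition 1 are convex, so FUE remains well defined and private. If $u>\Theta$, use class $*$ and reveal nothing more. For round $l$, put
$$\bar r_b=r_{*b}+\lambda^{-1}\mathrm E[\theta(r_{c_lb}-r_{*b});u\le\Theta].$$
As $\Theta\to\infty$, this tends to $\sum_cw_cr_{cb}=1$. Fix $\Theta$ so large that, in every round,
$$\sigma_c^2:=J_c^{-2}\sum_b\alpha_b\bar r_bj_{cb}<1/L_c\qquad\text{whenever }L_c>0 .$$

*Step 2: The protocol.* Split the users at random into one group of size $\gamma n$ and $T$ groups of size $n/T$. The aggregator imitates the ideal experiment separately for each value $i$.

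The first group runs OUE. Adding $N(0,1/\gamma)$ noise to its estimate of $\theta_i$ gives $u_i$.

Group $l$ runs FUE with the $l$-th design and the current classes. For a value in a class $c\ne *$ with $L_c>0$, add Gaussian noise of variance $T/L_c-T\sigma_c^2$ to the estimate of $\theta_i$. Multiply the result by $L_c/T$ and use it as the next increment of $B$. Fill in all paths with Brownian bridges, whose law does not depend on the drift.

*Step 3: Analysis.* Suppose the profiles of the datasets tend to $\pi$. We claim that the protocol can be coupled with independent ideal experiments with parameters $\theta_1,\dots,\theta_d$ so that, after each round, the expected number of values whose records differ is $o(d)$.

First note a consequence of such a coupling. Let $\Phi$ be either the final squared error, or $\theta\,1_{u\le\Theta}$ times a bounded function of the record. Then $|\Phi|\le C(1+(u-\theta)^2)$. The fourth moments of $u_i-\theta_i$ are uniformly bounded in both experiments, and the ideal mean of $\Phi$ is bounded and continuous in $\theta$. So the average of $\Phi$ over the $d$ values converges in $L^1$ to its ideal mean under $\pi$.

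We prove the claim by induction on the rounds. The frequencies $f^{(l)}$ in a group satisfy $\mathrm E\|f^{(l)}-f\|_2^2=O(1/n)$, so $\|f^{(l)}-f\|_1\to0$ in probability. By the preceding paragraph, the fraction of reports in round $l$ with flag $b$ therefore tends to $\alpha_b\bar r_b$.

Condition on the split, the earlier rounds and the current flags. The estimates of different $\theta_i$ are then independent, and each is a sum of independent terms of size $O(n^{-1/2})$. For bounded $\theta_i$, the conditional mean differs from $\theta_i$ by $O(\sqrt{f_i})=o(1)$ in $L^2$. By the computation in Theorem 3, the conditional variance tends to $T\sigma_c^2$.

The central limit theorem applies, and the added Gaussian noise strengthens it to convergence in total variation. The profiles are tight, so a maximal coupling for each value completes the induction step. The initial OUE round is handled in the same way.

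Thus the error has limit less than $\rho(\pi)+\gamma$ along every sequence of datasets whose profiles tend to $\pi$. Consequently there is a ball around $\pi$, in the Lévy metric, on which the error is at most $R+2\gamma$ for all large $n$. The error is also bounded on all datasets, because each output is within $\Theta$ of $u_i$.

*Step 4: Choosing $\pi$.* Halve the radii of these balls, and cover $\mathcal P$ by finitely many of the smaller balls. Before the other rounds, let a random group of $\gamma n$ users run OUE.

Every sequence of datasets has a subsequence whose profiles tend to some $\pi'\in\mathcal P$. The profiles of the remaining users have the same limit in probability. The empirical law of the OUE estimates tends to $\pi'*N(0,1/\gamma)$. Gaussian convolution is continuous and injective on the compact set $\mathcal P$, so a minimum-distance estimate of $\pi'$ is consistent.

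Run the protocol of a small ball that contains this estimate. With probability $1-o(1)$, the profile lies in the corresponding large ball. The error is therefore at most $R+2\gamma+o(1)$. ∎

## 5 A Matching Lower Bound

The usual way to isolate one frequency is to reveal all the others. That gives away too much here, because a measurement of the total frequency of a class would become a measurement of each of its members. We instead hide $m$ random frequencies and blur them slightly. The blur removes the information carried by a few such totals and leaves the rest.

We need one fact about matrices. Write $\|\cdot\|_1$ for the trace norm and $X_H$ for the principal submatrix of $X$ on $H$.

**Lemma 3.** *Let $X=X^{(n)}$ be random positive semidefinite matrices of order $d'\to\infty$, with diagonal entries at most $C$. Let $H$ be an independent uniform set of $m$ indices. Along a subsequence of $n$, for all $k\le m$ we can write $X_H=D+\Psi+W$, where $D$ is diagonal, $0\le D_{ii}\le X_{ii}$, $\operatorname{rank}\Psi\le k$, and*
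$$\lim_{k\to\infty}\limsup_{m\to\infty}\limsup_{n\to\infty}\ \mathrm E\|W\|_1/m=0 .$$

**Proof.** Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $X/d'$. Pass to a subsequence on which $\mathrm E\beta_l\to e_l$ for every $l$. The $e_l$ are nonincreasing and have sum at most $C$, so $me_m\to0$.

Split the spectral decomposition of $X$ into the parts $l\le k$, $k<l\le m$ and $l>m$, and restrict each part to $H$. The first part is $\Psi$. The second is positive semidefinite, with limiting expected trace at most $m\sum_{l>k}e_l$.

Let $D$ be the diagonal of the third part. Its off-diagonal entries have expected sum of squares at most $m^2\,\mathrm E\sum_{l>m}\beta_l^2\le Cm^2\,\mathrm E\beta_m$. So they form a matrix whose limiting expected trace norm is at most $m\sqrt{Cme_m}$. ∎

**Theorem 5 (Lower Bound).** *$\liminf\mathrm{Err}(n,d)/(nV)\ge R$.*

**Proof.** By Lemma 2, it suffices to prove the bound $\rho(\pi)$ for a regular $\pi$.

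Name the values $0,\dots,d-1$. Draw $\theta_1,\dots,\theta_{d-1}$ independently from $\pi$, put $p_i=\theta_i\sqrt{V/n}$, and give the remaining mass $p_0$ to value 0. The event that $p_0$ is less than half its positive limit has vanishing probability. We may ignore it, since estimates can be clipped to a bounded interval.

Draw the users' values independently from $p$. The scaled empirical frequencies differ from the $\theta_i$ by $O(1/d)$ in mean square per value. So it suffices to bound the Bayes risk for the $\theta_i$. We may fix the public coins, number the users in the order in which they report, and pass to a subsequence on which this risk converges.

Let $Q^j$ be the randomizer given to user $j$. Put $P^j=\sum_vp_vQ^j_v$ and $r^j_v=dQ_v^j/dP^j$. For $i,i'\ge1$, define
$$G_{ii'}(t)=\frac Vn\sum_{j\le nt}\mathrm E_{P^j}\big[(r_i^j-r_0^j)(r_{i'}^j-r_0^j)\big].$$
These matrices are positive semidefinite and have bounded entries.

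*Step 1: Hiding $m$ values.* Choose an independent uniform set $H$ of $m$ nonzero values. After the protocol ends, reveal $H$ and all $\theta_i$ with $i\notin H$. Write $\theta$ for the vector of hidden parameters.

Let $\check P^j$ be $P^j$ with the hidden mass moved to value 0. Let $\zeta^j$ be the bounded vector $\sqrt V\,\big(d(Q_i^j-Q_0^j)/d\check P^j\big)_{i\in H}$, evaluated at the $j$-th report. When $\theta=0$, the process $Y_t=n^{-1/2}\sum_{j\le nt}\zeta^j$ is a martingale. Let $\Gamma$ be its predictable covariation. On every transcript, $\Gamma=G_H+O(n^{-1/2})$.

The likelihood ratio of $\theta$ against 0 is
$$\prod_j\big(1+n^{-1/2}\langle\theta,\zeta^j\rangle\big)=\exp\big(\langle\theta,Y_1\rangle-\tfrac12\theta^\top\Gamma_1\theta+o_P(1)\big),$$
uniformly for bounded $\theta$, and it has bounded second moment.

By (F1) and a diagonal argument, we may assume that $(Y,\Gamma)$ converges for every $m$. The joint law with $\theta$ and the posterior variances then converge as well. In the limit, $Y$ is a continuous martingale with covariation $\Gamma$ when $\theta=0$. The density $\exp(\langle\theta,Y_1\rangle-\frac12\theta^\top\Gamma_1\theta)$ defines its law for every $\theta\in\mathbb R^m$.

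For each $m$, the original risk is asymptotically at least the Bayes risk per coordinate in this limit experiment.

*Step 2: Choosing the blur.* Let $g$ be the density of $\pi$, and let $g_\delta$ be its convolution with $N(0,\delta^2)$. As $\delta\to0$, $(g_\delta-g)/\delta^2\to g''/2$ pointwise and in $L^1$.

The function $(\sqrt{g_\delta}-\sqrt g)^2/\delta^2$ is at most $|g_\delta-g|/\delta^2$. It tends to 0 almost everywhere, because $g''=0$ almost everywhere on $\{g=0\}$. So the squared Hellinger distance between $g$ and $g_\delta$ is $o(\delta^2)$. We can therefore choose $\delta=\delta_m\to0$ such that
$$m\delta^2\to\infty,\qquad \mathrm{TV}\big(g^{\otimes m},g_\delta^{\otimes m}\big)\to0 . \tag{6}$$

Define
$$F(X)=X(I+\delta^2X)^{-1},\qquad \tilde\Gamma_t=F(\Gamma_t),\qquad A_i(t)=\tilde\Gamma_{ii}(t).$$
The map $F$ is operator monotone, and $F(X)$ is bounded above by both $X$ and $\delta^{-2}I$. If $X,X'$ are positive semidefinite and $X-X'=\Psi+W$, then
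$$\|F(X)-F(X')\|_1\le\delta^{-2}\operatorname{rank}\Psi+\|W\|_1 . \tag{7}$$
Indeed, the difference equals $(I+\delta^2X)^{-1}(\Psi+W)(I+\delta^2X')^{-1}$. Its first $\operatorname{rank}\Psi$ singular values are each at most $\delta^{-2}$. By Weyl's inequality, the others sum to at most $\|W\|_1$.

*Step 3: Extracting a design.* Fix $s<t$. We show that in the limit experiments
$$\lim_{m\to\infty}\mathrm E\ \mathrm{gap}\Big(\theta_i,\frac{A_i(t)-A_i(s)}{t-s}\Big)=0, \tag{8}$$
where the gap refers to a uniform $i\in H$ with everything else held fixed.

Return to finite $n$, and fix the parameters and the transcript. Draw $j$ uniformly from $(ns,nt]$, and draw a fresh report from $P^j$. On this probability space, the variables $r_v=r_v^j$ satisfy
$$\mathrm Er_v=1,\qquad \sum_vp_vr_v=1,\qquad \tau\le r_v\le K\tau,$$
where $\tau=\min_vr_v\in[1/K,1]$.

Partition the space into at most $N$ cells $b$, on each of which $\tau$ varies by at most $1/N$. Let $\alpha_b$ be their probabilities, and let $\tau_b$ and $r_{vb}$ be the conditional means. This is a design whose classes are the values and whose weights are $p$.

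Let $G^\perp$ be $(t-s)V$ times the expected conditional covariance matrix of $(r_i)_{i\ge1}$ given the cell. Then $G(t)-G(s)-G^\perp$ has rank at most $N+2$. A variable in $[a,a']$ with mean $\bar a$ has variance at most $(\bar a-a)(a'-\bar a)$. So (2) gives
$$G^\perp_{ii}\le(t-s)\big(J_i+O(1/N)\big).$$

Apply Lemma 3 to $G(s)$ and $G^\perp$, obtaining diagonal matrices $D$ and $D'$. Passing to a further subsequence does not change the limit experiments. Use (7) to compare $F(\Gamma_s)$ with $F(D)$, and $F(\Gamma_t)$ with $F(D+D')$. The bounded-rank terms contribute $o(m)$ by (6). Also, $F$ changes a bounded diagonal entry by $O(\delta^2)$. The trace norm bounds the sum of the absolute diagonal entries, so
$$\lim_{m\to\infty}\limsup_{n\to\infty}\ \mathrm E\,\frac1m\sum_{i\in H}\big(A_i(t)-A_i(s)-G_{ii}^\perp\big)_+=0 . \tag{9}$$

The set $H$ is independent of the design. Hence, uniformly in $x$,
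$$\mathrm E\,\Big|\frac1{m\lambda}\sum_{i\in H}\theta_i1_{J_i>x}-\sum_{i\ge1}p_i1_{J_i>x}\Big|=O(m^{-1/2})+o(1).$$
The same bound therefore holds for $\mathrm E\,\mathrm{gap}(\theta_i,J_i)$. By (3) and (9), the upper limit in (8) is $O(1/N)$. Since $N$ is arbitrary, (8) follows.

*Step 4: Blurring.* In the limit experiment, replace $\theta$ by $\vartheta+\delta\xi$, where $\vartheta\sim\pi^{\otimes m}$ and $\xi$ is standard Gaussian. By (6), the two experiments can be coupled so that their paths agree with probability $1-o(1)$ and $\mathrm E|\theta_i-\vartheta_i|\to0$. So it suffices to bound the risk for $\vartheta$, and (8) holds with $\vartheta_i$ in place of $\theta_i$.

Integrate out $\xi$. As a function of $\vartheta$, the likelihood up to time $t$ is proportional to
$$\exp\big(\langle\vartheta,\tilde Y_t\rangle-\tfrac12\vartheta^\top\tilde\Gamma_t\vartheta\big),\qquad \tilde Y_t=(I+\delta^2\Gamma_t)^{-1}Y_t .$$
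Put $Z=\tilde Y-\tilde\Gamma\vartheta$. For every vector $a$, the process $\exp(\langle a,Z_t\rangle-\frac12a^\top\tilde\Gamma_ta)$ is the likelihood ratio of $\vartheta+a$ against $\vartheta$, so it is a martingale. Differentiating in $a$ shows that, given $\vartheta$, the process $Z$ is a martingale with covariation $\tilde\Gamma$.

Define
$$y_i=Z_i+\vartheta_iA_i=\tilde Y_i-\sum_{i'\ne i}\tilde\Gamma_{ii'}\vartheta_{i'} .$$
Given the path $(Y,\Gamma)$ and all other coordinates, the law of $\vartheta_i$ is
$$\pi_{y_i,A_i}(d\theta)\ \propto\ \exp\big(\theta y_i(1)-\theta^2A_i(1)/2\big)\,\pi(d\theta).$$
Let $\mu_m$ be the empirical distribution of the triples $(\vartheta_i,y_i,A_i)$. The risk for $\vartheta$ is at least
$$\mathrm E\int\mathrm{Var}(\pi_{y,A})\,d\mu_m . \tag{10}$$

*Step 5: Extracting a strategy.* The support of $\pi$ is bounded away from 0. So (3) and (8) give $\mathrm E(A_i(t)-A_i(s)-K(t-s))_+\to0$ for a uniform $i$. The $A_i$ are nondecreasing, so they are asymptotically equicontinuous in probability.

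By (F1), the mean measures $\mathrm E\mu_m$ are tight. Hence a subsequence of $\mu_m$ converges in law to a random distribution $\mu$ of triples $(\theta,y,A)$. We check that, almost surely, $\mu$ has four properties. In each case countably many tests suffice.

*(a) The law of $\theta$ is $\pi$.* This is the law of large numbers.

*(b) All gaps vanish and $A$ is $K$-Lipschitz.* This follows from (8), (3) and continuity of the gap.

*(c) Given $\theta$, the process $y-\theta A$ is a martingale with quadratic variation $A$.* Let $\phi_i$ be a fixed bounded continuous function of the $i$-th triple up to time $s$. Then
$$\mathrm E\Big(\frac1m\sum_i\phi_i\,(Z_i(t)-Z_i(s))\Big)^2=\frac{\mathrm E\,\phi^\top(\tilde\Gamma_t-\tilde\Gamma_s)\phi}{m^2}=O\Big(\frac1{m\delta^2}\Big).$$
The $Z_i$ have bounded second moments, so the martingale property passes to $\mu$.

By (F1), $A$ is the quadratic variation under $\mathrm E\mu$. Along a fixed sequence of partitions, the sums of squared increments therefore converge to $A$ almost surely under $\mathrm E\mu$. The same then holds under almost every $\mu$.

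*(d) Given $(y,A)$, the law of $\theta$ is $\pi_{y,A}$.* Let $\phi$ be a bounded Lipschitz function of $\theta$ and of $(y,A)$ at finitely many times, including time 1. Put
$$\Delta_i=\phi(\vartheta_i,y_i,A_i)-\int\phi(\theta,y_i,A_i)\,\pi_{y_i,A_i}(d\theta).$$
This has mean 0 given the path and the other coordinates.

For $i'\ne i$, replacing $\vartheta_i$ by 0 changes $\Delta_{i'}$ by $O(\sum_t|\tilde\Gamma_{ii'}(t)|)$, where the sum is over the chosen times. The modified variable is uncorrelated with $\Delta_i$. Moreover,
$$\frac1{m^2}\sum_{i,i'}\tilde\Gamma_{ii'}(t)^2\le\frac{\operatorname{tr}\tilde\Gamma_t}{m^2\delta^2}\to0 .$$
Hence $m^{-1}\sum_i\Delta_i\to0$ in $L^2$, which proves (d).

By (d), $\mu=\pi(d\theta)\,\ell_\theta\,\mathbb P_0$ for some measure $\mathbb P_0$ on paths. By (a) and (c), there is a $\theta$ for which $\ell_\theta\mathbb P_0$ is a probability law making $y-\theta A$ a martingale with quadratic variation $A$. Girsanov's theorem then shows that $\mathbb P_0$ is a strategy, and (b) shows that it is feasible for $\pi$.

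Thus $\int\mathrm{Var}(\pi_{y,A})\,d\mu\ge\rho(\pi)$ almost surely. The integrand is bounded and continuous, so (10) completes the proof. ∎

## 6 Which Protocol to Use

We now compare the optimum with the best post-processing of existing protocols.

### 6.1 The Hardest Profile for OUE

For an observation $u=\theta+N(0,1)$, let $M(u)$ and $S(u)=M'(u)$ be the posterior mean and variance.

**Lemma 4.** *The function $\rho_0$ has a unique maximizer $\pi^*$ in $\mathcal P$. Its mean is $\lambda$, and $R_0(\lambda)<1$. Under $\pi^*$, all exponential moments of $\theta$ and all moments of $1/S(u)$ are finite.*

**Proof.** *Existence and uniqueness.* The quantity $\rho_0(\pi)$ is the infimum, over bounded $g$, of the risks of the estimates $u+g(u)$. Each of these risks is linear and continuous in $\pi$. So $\rho_0$ is concave and upper semicontinuous, and a maximizer exists.

The Bayes rule of the midpoint of two maximizers must be Bayes for both. They therefore have the same $M$. Since $M$ is the logarithmic derivative of $\int e^{\theta u-\theta^2/2}d\pi$, they coincide.

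As $M\ge0$, the Bayes rule differs from $u$, so $R_0<1$. The function $R_0$ is concave and nondecreasing. It tends to 1 at infinity, by the van Trees inequality for dilations of a smooth prior. Hence it is strictly increasing, and $\pi^*$ has mean $\lambda$.

*The pointwise risk.* Let $a_0+a_1x$, with $a_1>0$, be a supporting line of $R_0$ at $\lambda$. Fix $\theta\ge0$, and mix $\pi^*$ with a point mass of weight $h$ at $\theta$. The Bayes risk of the mixture is at most $(1-h)R_0(\lambda)+h(a_0+a_1\theta)$. Its Bayes rule has risk at least $R_0(\lambda)$ under $\pi^*$, so it has risk at most $a_0+a_1\theta$ at $\theta$. Fatou's lemma as $h\to0$ gives
$$\mathrm E_\theta(M(u)-\theta)^2\le a_0+a_1\theta . \tag{11}$$
Both sides have the same mean under $\pi^*$, so equality holds $\pi^*$-almost surely.

*Moments of $\theta$.* Let $\omega(\theta)=\min(e^{k\theta},L)$, and let $\theta'$ be a second draw from the posterior. The variables $\xi=u-\theta$ and $\xi'=u-\theta'$ are standard Gaussian, and they are independent of $\theta$ and $\theta'$ respectively. Also,
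$$\omega(\theta)\le\sqrt{\omega(\theta)\omega(\theta')}\;e^{k(|\xi|+|\xi'|)/2}.$$
Equality in (11), Jensen's inequality and Cauchy–Schwarz give
$$a_1\mathrm E[\theta\omega(\theta)]\le\mathrm E[\omega(\theta)(\xi-\xi')^2]\le C_k\,\mathrm E\omega(\theta).$$
So at least half of $\mathrm E\omega$ comes from $\theta\le2C_k/a_1$. This bounds $\mathrm E\omega$ independently of $L$.

*Moments of $1/S$.* Since $M$ is increasing, (11) implies $|M(u)-u|=O(\sqrt{1+u})$ for $u\ge0$. Fix such a $u$, and let $\eta=\theta-M(u)$ under the posterior. Then
$$\ln\mathrm Ee^{h\eta}=\int_0^h\big(M(u+x)-M(u)\big)dx=\frac{h^2}2+O\big(h\sqrt{1+u+h}\big).$$
Take $h=C\sqrt{1+u}$, with $C$ large enough that this is at least 1. Using $e^x-1\le xe^x$, we obtain
$$1\le\mathrm Ee^{h\eta}-1\le h\sqrt{S(u)\,\mathrm Ee^{2h\eta}} .$$
Hence $S(u)\ge e^{-O(1+u)}$.

For $u\le0$, the normalizer $\int e^{\theta u-\theta^2/2}d\pi^*$ is at most 1. Since $R_0>0$, there are two separated bounded sets of positive prior mass. Each has posterior mass at least $e^{-O(1+|u|)}$.

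So $S(u)\ge e^{-O(1+|u|)}$ for all $u$. As $u$ has all exponential moments, the claim follows. ∎

### 6.2 Existing Protocols with the Best Aggregation

Call a randomizer *balanced* if $\max_v\chi^2(Q_v\|\bar Q)\le1/V+o(1)$, where $\bar Q=d^{-1}\sum_vQ_v$.

For any $\epsilon$-LDP randomizer, the average of these divergences is at most $\max_\tau(1-\tau)(K\tau-1)=1/V$. So every randomizer that is invariant under a transitive group of relabelings is balanced. This includes direct, histogram and unary encoding, and Subset Selection.

Local hashing is also balanced. Let $Q_\circ$ send the hash function and a uniform response. Then
$$\chi^2(Q_v\|Q_\circ)=\frac{(K-1)^2(g-1)}{(K+g-1)^2}\le \frac1V .$$
Universality makes the densities $dQ_v/dQ_\circ$ nonpositively correlated, so $\chi^2(\bar Q\|Q_\circ)\le1/(dV)$. All density ratios lie in $[1/K,K]$, so replacing $Q_\circ$ by $\bar Q$ changes each divergence by $o(1)$.

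**Theorem 6 (Baseline).** *If all users apply a balanced randomizer, every aggregation has error at least $(R_0(\lambda)-o(1))\,nV$. Some aggregation of OUE attains $(R_0(\lambda)+o(1))\,nV$.*

**Proof.** Follow the proof of Theorem 5 for a regular $\pi$, and put $\beta=1-\mathrm E\theta/\lambda$. Independence of the $\theta_i$ gives $\mathrm E\|P^j-\bar Q\|_1\le2\beta+o(1)$. For $(s,t)=(0,1)$,
$$G_{ii}^\perp\le V\chi^2(Q_i\|P^j)\le1+O(\|P^j-\bar Q\|_1)+o(1).$$
By (9), the limiting strategies satisfy $A_1\le1+O(\beta)$. By (F3), their risk is at least $\rho_0(\pi)-O(\beta)$. Now let $\pi\to\pi^*$ with $\beta\to0$, and use Fatou's lemma as in Lemma 2.

For the upper bound, follow the proof of Theorem 4 with $A_t=t$ and the design $r=z=1$. Every user then runs OUE, and all other steps are post-processing. ∎

### 6.3 The Threshold

**Theorem 7 (Threshold).** *For every $\lambda>0$ there is $\epsilon^*(\lambda)\in(0,\infty)$ such that*
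$$R(\epsilon,\lambda)=R_0(\lambda)\ \text{ for }\epsilon<\epsilon^*(\lambda),\qquad R(\epsilon,\lambda)<R_0(\lambda)\ \text{ for }\epsilon>\epsilon^*(\lambda).$$
*In particular, the inequality is strict whenever, under $\pi^*$,*
$$\tanh^2(\epsilon/2)\ \mathrm E[S^2]\ \mathrm E[M^2/S^2]>\lambda^2 . \tag{12}$$

**Proof.** Recall that $\kappa=\tanh(\epsilon/2)$. When $\kappa$ increases, a design remains a design and its rates (1) do not decrease. So $R$ is nonincreasing in $\epsilon$, while $R_0$ and $\pi^*$ depend only on $\lambda$. It remains to treat small and large $\epsilon$.

*Small $\epsilon$.* Let $\kappa\le1/4$, and consider any design. Take norms in $L^2(\alpha)$, and let $\tilde z$ be $z$ minus its mean. Put $\sigma=\|\tilde z\|$ and $e_c=\|r_c-1-\tilde z\|$. Since $\sum_cw_c(r_c-1)=0$, we have $\sum_cw_ce_c\ge\sigma$. By (1),
$$J_c\le1+(e_c+\sigma)^2-e_c^2/\kappa^2 .$$
Maximizing over $e_c$ gives $J_c\le1+\sigma^2/(1-\kappa^2)$. The same display gives $\sqrt{(1-J_c)_+}\ge e_c/\kappa-e_c-\sigma$, and the weighted average of the right side is at least $\sigma/(2\kappa)$. Therefore
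$$\max_cJ_c\le1+5\kappa^2\Big(\sum_cw_c\sqrt{(1-J_c)_+}\Big)^2 .$$

Take a strategy feasible for $\pi^*$. Since $\pi^*$ has mean $\lambda$, Lemma 1 transfers this inequality to $A_1$. Almost surely,
$$A_1\le1+\Delta,\qquad \Delta=5\kappa^2\lambda^{-2}\Big(\mathrm E\,\theta\sqrt{(1-A_1)_+}\Big)^2 .$$

Use the notation of (F2) and (F3), and let $\underline S=\min_{a\le1}S_a$. The supermartingale property gives $1/S_a\le\mathrm E[1/S_1\mid\mathcal G_a]$. By Lemma 4 and Doob's inequality, $C_\lambda=\mathrm E[\theta^2/\underline S^2]$ is finite, and it depends only on $\lambda$. Cauchy–Schwarz gives
$$\Delta\le5\kappa^2\lambda^{-2}C_\lambda\,\mathrm E[\underline S^2(1-A_1)_+].$$
By (F3), the risk satisfies
$$\mathrm ES_{A_1}\ge R_0+\mathrm E[\underline S^2(1-A_1)_+]-3\Delta .$$
This is at least $R_0$ as soon as $15\kappa^2C_\lambda\le\lambda^2$.

*Large $\epsilon$.* By Cauchy–Schwarz, $\mathrm E[S^2]\,\mathrm E[M^2/S^2]\ge(\mathrm EM)^2=\lambda^2$. Equality would make $(M')^2$ a constant multiple of $M$. Then $\sqrt M$ would be a positive nonconstant affine function on $\mathbb R$, which is impossible. So (12) holds for all large $\epsilon$.

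Assume (12). The multiple $\psi$ of $M/S^2$ with $\mathrm E[M\psi]=\lambda$ satisfies $\mathrm E[S^2\psi^2]<\kappa^2\mathrm ES^2$. After scaling it up slightly and approximating, we obtain a nonnegative step function $\psi$ of compact support such that
$$\mathrm E[\theta\psi(u)]>\lambda,\qquad \mathrm E\big[S^2(\kappa^2-\psi^2)\big]>0 . \tag{13}$$

For bounded numbers $x_c$ with $\sum_cw_cx_c=1$, consider two equally likely flags and
$$r_{c\pm}=1\pm\sigma(1-x_c),\qquad z_\pm=1\pm\sigma(1-\kappa^2).$$
For all small $\sigma$ this is a design, and its rates are $J_c=1+\sigma^2V(\kappa^2-x_c^2)$.

Fix a small $\sigma>0$. Let the clock run at speed 1 until time $1-h$, and afterwards at speed
$$1+\sigma^2V\big(\kappa^2-\psi(B_{1-h})^2\big).$$
This strategy is feasible for every $\pi\in\mathcal P$ with $\mathrm E_\pi[\theta\psi(B_{1-h})]\ge\lambda$. To see this, take the values of $\psi$ as classes, weight them by $\theta/\lambda$, and put any remaining weight in the class $\psi=0$. Scale the $x_c$ down to have mean 1, which only raises the rates. A time interval that straddles $1-h$ uses the same design with a smaller $\sigma$.

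By (F3) and dominated convergence, the risk under $\pi^*$ is
$$R_0-h\sigma^2V\,\mathrm E\big[S^2(\kappa^2-\psi^2)\big]+o(h).$$
By (13), we can fix a small $h$ for which this is less than $R_0$ and $\mathrm E_{\pi^*}[\theta\psi(B_{1-h})]>\lambda$.

The last expectation is continuous in the prior, because $\psi$ has compact support. The risk is upper semicontinuous in the prior, by the argument of Lemma 4 with $B_{1-h}/(1-h)$ in place of $u$. So $\rho$ is bounded away from $R_0$ on an open neighborhood of $\pi^*$. Outside that neighborhood, $\rho\le\rho_0$ is bounded away from $R_0$ by compactness and the uniqueness of $\pi^*$. Hence $R<R_0$. ∎

**Guideline.** For large $n$ and worst-case mean squared error, the results give the following advice.

- Unbiased aggregation of OUE or OLH is never optimal in this range, since $R_0(\lambda)<1$.
- When $\epsilon<\epsilon^*(\lambda)$, use OUE with post-processing. No other encoding and no amount of sequential interaction improves the leading constant.
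- When $\epsilon>\epsilon^*(\lambda)$, adaptive FUE improves on every balanced randomizer, however that randomizer is decoded.

## 7 Related Work

Ye and Barg [2, 3] analyzed Subset Selection and found the exact minimax constant for a fixed domain without interaction. Pan [4] proved finite-sample optimality for unbiased estimates. These are the closest sharp results. Duchi, Jordan and Wainwright [5], Bassily [6], and Acharya et al. [7] give rates for large or sparse domains, without sharp constants. Post-processing of frequency estimates is studied by Wang et al. [8], and with prior information by Jia and Gong [9].

FUE extends the unary encoding of [1], and it is a staircase mechanism in the sense of Kairouz, Oh and Viswanath [10]. Adapting a randomizer to a preliminary estimate appears in Steinberger [11] for fixed parametric models. Aydın and Yıldırım [12] adapt randomized response to a subset of the values, and [13] tunes a protocol to a target range of frequencies.

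Several of our techniques have earlier sources. The quantity $R_0$ and the use of least favorable priors follow the minimax Bayes method of Donoho and Johnstone [14] for Gaussian observations. Estimating the profile is Robbins's empirical Bayes idea. Lemma 3 is an elementary relative of the Dovbysh–Sudakov theorem [15]. The covariance argument for property (d) is in the spirit of Chatterjee's derivation of mean-field equations [16]. Passing from empirical distributions of paths to a control problem is standard in mean-field control [17].

## 8 Conclusion

We determined the optimal mean squared error of locally private frequency estimation when $d$ is proportional to $\sqrt n$ and each user reports once. In this range, the answer to the question of Wang et al. depends on the privacy budget: the OUE randomizer is optimal below a threshold and can be beaten above it. Our results do not cover protocols that query a user repeatedly. Computing $\epsilon^*(\lambda)$ and finding how many rounds are needed to approach the optimum also remain open.
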